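# Computational Limits of Registration to Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Curves with at most $k$ local extrema can always be warped into a linear space of dimension $k+2$. Methods that combine registration with principal components analysis aim to find a much smaller space when the data admit one. We show that, under standard complexity assumptions, no efficient method can do this for all samples. It is NP-hard to decide whether eight curves, with heights given in binary, can be registered exactly to a mean and three principal components. The smallest dimension is also hard to approximate. There are constants $C,c>0$ such that no polynomial-time algorithm distinguishes samples that can be registered exactly in dimension $C\log k$ from samples that need dimension above $k^c$, unless NP has randomized algorithms with running time $N^{O(\log N)}$. This second result persists when a small uniform error is tolerated, provided that the fitted curves have at most twice the total variation of the data.

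## 1 Introduction to the dimension problem

Suppose that curves $x_1,\dots,x_n$ have been recorded on $[0,1]$, and that each has at most $k$ interior peaks and valleys, which we call its *features*. Kneip and Ramsay (2008) proposed to register such a sample by choosing increasing *warping functions* $h_i$ for which

$$x_i[h_i(t)]=\nu(t)+\sum_{j=1}^p c_{ij}\zeta_j(t) \tag{1}$$

holds with a small number $p$ of principal components. Their Proposition 1 gives the bound $p\le k+2$, which allows one component for every feature and endpoint. The attraction of (1) lies in the possibility that far fewer will do. Their algorithm searches for such a representation by alternating between fitting and warping, and they expressed the hope that joint estimation would reach an optimal solution more quickly.

We ask how much of this can be guaranteed. If a sample satisfies (1) exactly with a small $p$, can an efficient procedure find the representation, or at least one with not too many more components?

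Several aspects of the problem have been studied. Wagner and Kneip (2019) developed theory and an algorithm for registration to low-dimensional spaces, and Chakraborty and Panaretos (2021) showed how identifiability depends on the rank. Finding a single best template is NP-hard under the Fréchet distance (Buchin et al., 2019) and under dynamic time warping (Bulteau, Froese and Niedermeier, 2020). The difficulty there lies in minimizing a positive error, since a perfect fit to one template is easy to recognize.

Driemel, Höckendorff, Psarros and Sohler (2026) remark that methods combining alignment with principal components typically come without a complexity analysis. They give an approximation scheme for one component, and an exact algorithm for components drawn from a finite list, in a model where each component is warped separately. We know of no earlier hardness result for exact registration to (1), or for approximating the number of components that it requires.

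Section 2 states two such results. The first concerns three components, the number that Kneip and Ramsay used for their handwriting data, and its construction is given in Section 3. The second shows that an efficient procedure must sometimes use *exponentially* more components than necessary. Its main ingredient, developed in Section 4, is a lower bound on the dimension that holds simultaneously for all warping functions. Section 5 combines this bound with a product construction. Detailed proofs are in the appendices.

## 2 The registered dimension of a sample

### 2.1 Heights and warping functions

A curve is a continuous function on $[0,1]$ with finitely many strictly monotone pieces. A warping function is an increasing homeomorphism of $[0,1]$. The *heights* of a curve are its values at 0, at its successive features, and at 1. Two curves differ by a warping function exactly when they have the same sequence of heights, as one sees by inverting each monotone piece.

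We therefore take the input of a registration algorithm to be $n$ sequences of integer heights, written in binary. They may be identified with the polygonal curves having these heights at equally spaced knots. The *registered dimension* is

$$d(\mathbf x)=\min_{h_1,\dots,h_n}\dim\operatorname{span}\{x_1\circ h_1,\dots,x_n\circ h_n\}.$$

The smallest $p$ in (1) is $d(\mathbf x)$ or $d(\mathbf x)-1$. Dimension $k+2$ is easy to attain, by moving the $j$th feature of every curve to $j/(k+1)$ and making the monotone pieces linear.

We also consider inexact fits. Write $\mathrm{TV}$ for total variation. Let $\tilde d(\mathbf x)\le d(\mathbf x)$ be the least dimension spanned by continuous functions $y_1,\dots,y_n$ such that, for some warping functions and all $i$,

$$\sup_t|y_i(t)-x_i[h_i(t)]|\le \tfrac1{32},\qquad \mathrm{TV}(y_i)\le 2\,\mathrm{TV}(x_i). \tag{2}$$

Our results do not depend on allowing rough warping functions. The lower bounds on dimension hold for all warps, and the upper bounds come from polygonal registered curves. Change their common time scale smoothly so that each knot $t_0$ is approached and left like $\exp(-1/|t-t_0|)$. The registered curves then become $C^\infty$. Suppose that the $x_i$ are $C^\infty$, with nondegenerate features and no other critical points. Near a feature, $x_i=a\pm\psi^2$ for a local diffeomorphism $\psi$, and $\psi\circ h_i$ is on each side a multiple of $\exp(-1/(2|t-t_0|))$. Thus the $h_i$ are also $C^\infty$ and strictly increasing.

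### 2.2 Two hardness results

**Proposition 1:** It is NP-hard to decide whether a sample of eight curves has a representation (1) with $p=3$.

The next result uses the following assumption.

**(A)** Some problem in NP has no bounded-error randomized algorithm running in time $N^{O(\log N)}$ on inputs of length $N$.

**Proposition 2:** There are absolute constants $C,c>0$ such that, under (A), no randomized polynomial-time algorithm distinguishes the following two cases for all large $k$ and all samples of curves with $k$ features each:

a) $d(\mathbf x)\le C\log k$;

b) $\tilde d(\mathbf x)>k^c$.

These statements also apply to procedures that return warping functions. If polygonal warps with rational knots are applied to polygonal data, the dimension of the result can be found by Gaussian elimination. Hence, unless P = NP, no deterministic polynomial-time procedure of this kind always finds an exact three-component fit when one exists. Under (A), none always achieves dimension $k^c$ on samples for which $C\log k$ is possible. In particular, none can guarantee a dimension polynomial in $d(\mathbf x)$ and $\log k$.

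## 3 Registration to three principal components

A small example shows where discrete choices enter. Call a peak followed by a valley a *dip*. Suppose that $y_1$ and $y_2$ both have heights $0,\ a+\eta,\ \eta,\ R$, where $\eta>0$ is small and $R\ge 2a+3\eta$. If their average is to be increasing, the two dips cannot overlap, and the registration must decide which comes first. One solution moves $(y_1,y_2)$ along the polygon

$$(0,0),\quad (a+\eta,\ \eta/2),\quad (\eta,\ a+\eta),\quad (a+2\eta,\ \eta),\quad (R,R). \tag{3}$$

The upward variations of the contrasts

$$F_1=y_1-2y_2,\qquad F_2=y_2-2y_1$$

along (3) are $4a+\eta$ and $3a+\eta/2$. Exchanging the two curves exchanges these amounts. The order of the dips therefore decides which contrast pays an extra $a$.

We use this to encode the NP-complete *partition problem* (Karp, 1972). Given positive integers $a_1,\dots,a_r$ with sum $\sigma$, it asks whether some of them sum to $\sigma/2$.

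Let $e_1,\dots,e_4$ be the unit vectors of $\mathbb R^4$, and let $\mathbf 1$ denote a vector of ones. The intended scores of our eight curves are $\theta_j=e_j$ for $j\le4$, and

$$\theta_5=\tfrac12(1,1,0,0),\quad \theta_6=\tfrac13(1,-2,4,0),\quad \theta_7=\tfrac13(-2,1,0,4),\quad \theta_8=\tfrac12(0,0,1,1).$$

Each satisfies $\theta_i'\mathbf 1=1$, so they lie in a three-dimensional affine space. All curves start at height 1 and pass through three stages.

*Stage 1.* Put $\eta=1/(8r)$, $R=3(\sigma+r)$ and $o_1=1$. For $2\le j\le r$ put $\mu_j=\sigma+r+1-j$ and $o_j=o_{j-1}+R-\mu_j$. Finally let

$$\Delta=o_r+R-1,\qquad B=\sum_{j=2}^r\mu_j+\tfrac72\sigma+\tfrac14 .$$

- Curves $x_1$ and $x_2$ pass through the heights $o_j,\ o_j+a_j+\eta,\ o_j+\eta,\ o_j+R$ for $j=1,\dots,r$.
- Curve $x_5$ passes through the heights $o_j,\ o_j+R$ for $j=1,\dots,r$.
- Curves $x_6$ and $x_7$ increase monotonically by $B/3$.
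- Curves $x_3$, $x_4$ and $x_8$ increase monotonically by $(B+\Delta)/4$.

Curve $i$ ends this stage at $\theta_i'\gamma^*$, where $\gamma^*=\mathbf 1+(\Delta,\Delta,(B+\Delta)/4,(B+\Delta)/4)$. From then on it follows $\theta_i'\gamma$ for a polygon $\gamma$ starting at $\gamma^*$. Let $\Lambda$ be the least integer exceeding the total variation of every curve in Stage 1.

*Stage 2.* The polygon first moves by $-6\Lambda\mathbf 1$. For $j=1,\dots,4$ in turn, it goes to $\Lambda(20j\mathbf 1+e_j)$ and then moves by $-(6-j)\Lambda\mathbf 1$. Finally it goes to $100\Lambda\mathbf 1$.

*Stage 3.* For $j=1,\dots,4$ in turn, the polygon makes a run of $M^{2j}$ moves, alternately by plus and minus $\Lambda M^{-j}(e_j+\mathbf 1/M)$. Here $M$ is a large even absolute constant.

The curves have $O(r)$ features. Their heights are rational and computable in polynomial time, and a common rescaling makes them integers. Stages 2 and 3 force any four-dimensional registration to use the intended scores, after which Stage 1 limits the upward variation of both contrasts to $B$. The proof of Proposition 1 is completed in Appendix A.

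## 4 Curves that spell words

The obstruction in Section 3 rests on a narrow margin. To obtain one that survives the addition of many components, we use curves that contain long random patterns.

### 4.1 Designs

A *design* $W$ consists of $n$ words $w_i=w_{i1}\cdots w_{im}$ over an alphabet $\Sigma$, an integer *span* $T$, and integer *levels*

$$0\le\lambda_{i1}<\dots<\lambda_{im}\le T-1 .$$

A *common supersequence* is a string from which every $w_i$ can be obtained by deleting letters. Let $S(W)$ be the least length of such a string.

Choose integers $D\ge8$ and $\ell\ge1$, and a *code* that assigns depths $b_0(a),\dots,b_{\ell-1}(a)\in\{1,2\}$ to each letter $a$. The curve $x_i$ starts at 0 and ends at $TD\ell$. For $j=1,\dots,m$, and within each $j$ for $r=0,\dots,\ell-1$, it has a peak of height

$$(\lambda_{ij}\ell+r)D+1, \tag{4}$$

followed by a valley that is lower by $b_r(w_{ij})$. Each curve is thus a rising staircase, on which every letter of its word is written as $\ell$ dips. It has $k=2m\ell$ features, and

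$$\mathrm{TV}(x_i)\le TD\ell+4m\ell\le 2TD\ell. \tag{5}$$

### 4.2 Schedules

Several curves can write the same letter together while all the others keep rising. A *schedule* for $W$ organizes this. It consists of the following.

i) A polygonal path $z$ in $\mathbb R^n$ from $0$ to $T\mathbf 1$, with strictly increasing coordinates.

ii) Time intervals of unit length with disjoint interiors, called *slots*, on which $z$ has velocity $\mathbf 1$.

iii) For each slot $\omega$, a letter $a_\omega$ and a *selector* $e_\omega\in\mathbb R^n$ with entries in $\{0\}\cup[1,E]$.

For every $i$, exactly $m$ slots must have $e_{\omega i}=0$. The $j$th of them must carry the letter $w_{ij}$ and begin when $z_i=\lambda_{ij}$. We call $E\ge1$ the *bound* of the schedule. Its *dimension* is that of the space spanned by $\mathbf 1$, the values of $z$ and the selectors.

**Proposition 3:** Let $\mathbf x$ be the sample (4).

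a) If $W$ has a schedule of dimension $d$ and bound $E$, and $D\ge4E+4$, then $d(\mathbf x)\le d$ for every $\ell$ and every code.

b) Let $q$ and $H$ be positive integers, with $H$ larger than an absolute constant and $n,|\Sigma|,T,D,q\le2^H$. Take $\ell=10H(50qH+1)$, and choose all depths in the code independently and uniformly. With probability at least $1-2^{-H}$,

$$\tilde d(\mathbf x)\le q\quad\text{implies}\quad S(W)\le qTDH^5 .$$

The proof is in Appendix B. The idea behind b) is that a short stretch of a low-dimensional path has a short description, so it cannot write many different random letters. A letter that is written at two separate times must be paid for twice. Any low-dimensional registration therefore yields a short common supersequence.

Supersequences were used for the one-template problem by Buchin et al. (2019), where they control the number of vertices of the template. Here the basis functions may be arbitrarily complicated, and it is their number that is controlled.

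## 5 From a constant gap to an exponential gap

We start from the PCP theorem (Arora et al., 1998) in the form given by Feige (1998). Consider formulas with three literals per clause and five occurrences of each variable. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $1-\varepsilon$ of the clauses can be satisfied.

Form the usual graph, with a triangle for each clause and edges between contradictory literals. It has $N$ vertices, say, with degrees between 1 and 6. Let $\tau$ be the size of its smallest vertex cover. With $\alpha=2/3$ and $\beta=(2+\varepsilon)/3<1$, it is then NP-hard to distinguish

$$\tau\le\alpha N\qquad\text{from}\qquad \tau\ge\beta N. \tag{6}$$

The *product* $W\times W'$ of two designs has one word for each pair $(i,i')$. Its positions are the pairs $(j,j')$ in lexicographic order, with letters $(w_{ij},w'_{i'j'})$ and levels $\lambda_{ij}T'+\lambda'_{i'j'}$. Its span is $TT'$. We write $W^t$ for the product of $t$ copies of $W$.

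**Proposition 4:** There are absolute constants $m\ge2$, $d_0$ and $g>1$ with the following property. From a graph as above, with $N$ large, one can construct in polynomial time a design $W$ with words of length $m$ and span $T=O(N)$ such that, for every $t\ge1$:

a) if $\tau\le\alpha N$, then $W^t$ has a schedule of dimension at most $td_0$ and bound $tT^{2m}$;

b) if $\tau\ge\beta N$, then $S(W^t)\ge(gT)^t$.

The proof is in Appendix C. Encoding a graph by two-letter words goes back to Timkovskii (1989), and amplifying a supersequence gap by a product to Jiang and Li (1995). Our product substitutes the same inner word at every position, which makes the dimensions of schedules add while the gaps multiply. The selectors use the representation of sparse patterns by polynomials of low degree, as in Alon, Frankl and Rödl (1985).

**Proof of Proposition 2:** Let $t=\lceil C_1\log N\rceil$ for a large constant $C_1$, and put

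$$D=4tT^{2m}+4,\qquad q=\lceil g^{t/2}\rceil,\qquad H=t^2,\qquad \ell=10H(50qH+1).$$

Form the sample (4) from $W^t$ with a random code. This takes time $N^{O(\log N)}$, and each curve has $k=2m^t\ell$ features. If $C_1$ and then $N$ are large enough, the size conditions of Proposition 3 b) hold for $W^t$, and

$$qDH^5<g^t,\qquad 2^t\le k\le(mg)^t .$$

If $\tau\le\alpha N$, parts a) of Propositions 3 and 4 give $d(\mathbf x)\le td_0\le d_0\log_2k$.

If $\tau\ge\beta N$, then $S(W^t)\ge g^tT^t>qT^tDH^5$. With probability at least $1-2^{-H}$ we therefore have

$$\tilde d(\mathbf x)>q\ge k^c,\qquad c=\frac{\log g}{2\log(mg)}.$$

A polynomial-time algorithm separating the two cases would thus decide (6) with bounded error in time $N^{O(\log N)}$, contrary to (A). ∎

## 6 Discussion and Conclusions

The bound $k+2$ is attained by a procedure that treats each curve separately. We have found that sharing information between curves cannot always be done efficiently. Exact fitting is NP-hard with three components. Under (A), an efficient procedure needs a dimension growing like a power of $k$ even on some samples for which a logarithmic dimension is exact. Both conclusions concern noise-free data, and neither depends on the criterion or the optimization method used.

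These are worst-case results. Proposition 1 uses heights of high precision. The samples in Proposition 2 have $k^{O(\log k)}$ curves, their dips are small relative to their range, and the exponent $c$ is small. We make no claim about fits that explain a fixed proportion of the variance, or about inexact fits without the variation constraint in (2). The results are therefore compatible with the good performance reported for alternating algorithms. They show that a guarantee of efficient exact recovery must assume more than a low-dimensional model.

The complexity of (1) with one or two components remains open, as does the best exponent in Proposition 2. It would also be useful to know which conditions on the prominence of the features make the problem tractable.

## 7 Appendix A

**Proof of Proposition 1:** We show that a partition gives a representation (1) with $p=3$, and that $d(\mathbf x)\le4$ gives a partition. Since (1) with $p=3$ implies $d(\mathbf x)\le4$, this suffices.

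*From a partition to a registration.* Suppose that $\sum_{j\in J}a_j=\sigma/2$. In Stage 1, let $(y_1,y_2)$ follow (3) with $a=a_j$, shifted by $(o_j,o_j)$, for $j=1,\dots,r$. Exchange the two coordinates when $j\notin J$, and join successive pieces by diagonal segments. Then $y_1$, $y_2$ and $y_5=(y_1+y_2)/2$ have the required heights.

Each of $F_1,F_2$ has upward variation at most $\sum\mu_j+\frac72\sigma+r\eta<B$. Let $3(y_6-1)$ be the running upward variation of $F_1$, plus an increasing linear function that starts at zero and brings the total rise to $B$. Put $y_3=(3y_6-F_1)/4$. Both functions start at 1 and increase strictly by the required amounts. Define $y_7$ and $y_4$ from $F_2$ in the same way, and put $y_8=(y_3+y_4)/2$.

Continue with $y_i=\theta_i'\gamma$ in Stages 2 and 3. Each $y_i$ has the heights of $x_i$, and $y_i=\sum_{j\le4}\theta_{ij}y_j$ throughout. Since $\theta_i'\mathbf 1=1$, this gives (1) with $p=3$.

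*The scores are approximately determined.* Conversely, suppose that the $y_i=x_i\circ h_i$ span at most four dimensions. For $j\le4$ consider the warping-invariant seminorm

$$\|f\|_j=\frac1{\Lambda M^j}\ \sup_{t_0\le\dots\le t_{M^{2j}}}\ \sum_{l=1}^{M^{2j}}|f(t_l)-f(t_{l-1})| .$$

Run $j$ of Stage 3 shows that $\|x_i\|_j\ge|\theta_{ij}+1/M|$. The part of $x_i$ before this run has total variation $O(\Lambda M^{j-1})$, and the part after it has range $O(\Lambda M^{-j-1})$. Writing $x_i$ as a sum of three functions, each constant outside one of these parts, we obtain

$$\|y_i\|_j=|\theta_{ij}|+O(1/M),$$

with absolute constants. Consequently

$$\Big\|\sum_{l\le4}c_ly_l\Big\|_j=|c_j|+O(1/M)\max_l|c_l| .$$

For large $M$, the curves $y_1,\dots,y_4$ are therefore independent, and $y_i=\sum_{j\le4}c_{ij}y_j$ with $|c_{ij}|=|\theta_{ij}|+O(1/M)$.

Evaluation at 0 gives $\sum_jc_{ij}=1$. For each $i$, the only signs that make the nonzero numbers $|\theta_{ij}|$ sum to one are those of $\theta_i$. Hence $c_{ij}=\theta_{ij}+O(1/M)$. Since

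$$20\theta_8-2\theta_5-6\theta_6-6\theta_7=(1,1,2,2),$$

it follows for large $M$ that $y_8$ is a combination of $y_1,\dots,y_7$ with strictly positive weights summing to one.

*The scores are exactly determined.* The *largest fall* of $f$ on an interval is the maximum of $f(s)-f(t)$ over $s\le t$ in that interval. We use the following observation.

(F) Let $y$ be an average of some curves, with strictly positive weights. Suppose that $y$ and all these curves have largest falls of the same size on an interval, each attained at a unique pair of times. Then the pairs coincide.

Indeed, at the pair belonging to $y$, an average of numbers not exceeding the common size equals that size.

On $[0,1]$, every curve has the unique largest fall $6\Lambda$, starting at the end of its Stage 1. By (F), these falls are simultaneous. On the remaining interval, every curve has the unique largest fall $5\Lambda$, and so on down to $2\Lambda$. Thus for each $j\le4$ there is a time at which $y_i=\Lambda(20j+\theta_{ij})$ for all $i$. Substitution in $y_i=\sum_lc_{il}y_l$ gives $c_{ij}=\theta_{ij}$.

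*Reading off a partition.* We now work on the common time interval of Stage 1. We have $F_1=3y_6-4y_3$ and $F_2=3y_7-4y_4$, and these four curves are increasing. So each contrast has upward variation at most $B$.

Apply (F) successively to $y_5=(y_1+y_2)/2$. Since $\mu_2>\dots>\mu_r>\sigma$, the three curves make their falls of size $\mu_j$ simultaneously. Each such fall raises both contrasts by $\mu_j$.

These falls separate $r$ intervals on which $y_5$ increases. In the $j$th of them, the dips of $y_1$ and $y_2$ have disjoint interiors. During the dip of either curve, the other rises by at least $a_j$. Thus $F_2$ rises by at least $3a_j$ during the dip of $y_1$, and $F_1$ does so during the dip of $y_2$.

Let $J$ be the set of $j$ for which $y_1$ dips first. For such $j$, we have $y_2\le o_j+a_j+\eta$ at the end of that dip, and hence $y_2\le o_j+\eta$ at its start. Between the start of the interval and the start of the dip, $F_1$ has therefore risen by at least $a_j-\eta$. Adding these rises over disjoint intervals gives

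$$\sum\mu_j+3\sigma+\sum_{j\in J}a_j-r\eta\le B .$$

So $\sum_{j\in J}a_j\le\sigma/2+3/8$, and by integrality this sum is at most $\sigma/2$. The same argument with $F_2$ applies to the complement of $J$. Both sums therefore equal $\sigma/2$. ∎

## 8 Appendix B

**Proof of Proposition 3 a):** Rescale time in a slot $\omega$ to $u\in[0,D\ell]$. On $[rD,(r+1)D]$, with $b=b_r(a_\omega)$, define a continuous function $\phi_\omega$ as follows. It is zero until $rD+1$, has slope 2 for a time $b$, has slope $-1/E$ until it returns to zero, and then stays at zero. This fits because $1+b+2bE<D$. Outside the slot let $\phi_\omega=0$. Put

$$y=D\ell\,z+\sum_\omega\phi_\omega\,(e_\omega-\mathbf 1).$$

This path lies in a $d$-dimensional subspace of $\mathbb R^n$, so its coordinate functions span at most $d$ dimensions.

Outside the slots, every $y_i$ increases strictly. Inside slot $\omega$ its slope with respect to $u$ is $1+(e_{\omega i}-1)\phi_\omega'$, which is at least $1/E$ when $1\le e_{\omega i}\le E$. When $e_{\omega i}=0$, the slope is $-1$ on each interval $[rD+1,rD+1+b]$ and is positive elsewhere. Hence $y_i$ has exactly the heights of $x_i$. ∎

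**Proof of Proposition 3 b):** Put $s=50qH$, so that $\ell=10H(s+1)$. Fix any code, and suppose that $y_1,\dots,y_n$ satisfy (2) and span at most $q$ dimensions. The randomness of the code is used only in Step 5.

*Step 1: a small set of representative curves.* There is a list $u_1,\dots,u_{2q}$ of the $y_i$, with repetitions allowed, such that

$$y_i=\sum_{l=1}^{2q}c_{il}u_l,\qquad \sum_lc_{il}^2\le1\quad\text{for all } i. \tag{7}$$

Such a list is a volumetric spanner (Hazan and Karnin, 2016). We include the exchange argument of Bhaskara, Mahabadi and Vakilian (2023).

Let $\theta_i$ be the coordinates of $y_i$ in a basis of the span. Choose a list $i_1,\dots,i_{2q}$ that maximizes the determinant of $G=\sum_l\theta_{i_l}\theta_{i_l}'$, and put $\kappa_i=\theta_i'G^{-1}\theta_i$. The $\kappa_{i_l}$ sum to at most $q$, so some member $j$ of the list has $\kappa_j\le1/2$. Replacing it by $i$ multiplies the determinant by

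$$(1-\kappa_j)(1+\kappa_i)+(\theta_j'G^{-1}\theta_i)^2,$$

which cannot exceed one. Thus $\kappa_i\le1$, and $c_{il}=\theta_{i_l}'G^{-1}\theta_i$ satisfies (7).

*Step 2: a short lattice path.* Call $t$ a *sample time* if some $x_i\circ h_i$ has a feature there. There are at most $nk$ sample times. Let $U_1,\dots,U_{2q}$ be independent and uniform on $[0,1)$, and put $Z_l(t)=\lfloor Hu_l(t)+U_l\rfloor$.

For fixed $t$, the errors $Z_l(t)/H-u_l(t)$ are independent, have mean zero, and range over intervals of length $1/H$. Hoeffding's inequality and (7) give

$$P\big(|c_i'Z(t)/H-y_i(t)|>\tfrac1{32}\big)\le2\exp(-H^2/512).$$

There are at most $n^2k\le2^{6H}$ pairs of a curve and a sample time.

The expectation of $|Z_l(t)-Z_l(t')|$ is $H|u_l(t)-u_l(t')|$. Measure the length of a lattice path by the sum of the absolute changes in its coordinates. By (2) and (5), the expected length of $Z$ along the sample times is at most $8qHTD\ell$. For large $H$, Markov's inequality and a union bound allow us to fix the $U_l$ so that this length $L$ satisfies

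$$L\le16qHTD\ell<2^{5H}, \tag{8}$$

and so that

$$|c_i'Z(t)/H-x_i[h_i(t)]|\le\tfrac1{16}\quad\text{for all } i \text{ and all sample times } t. \tag{9}$$

Merge consecutive equal values of $Z$ to obtain a path $P_0,\dots,P_A$ in $\mathbb Z^{2q}$ with nonzero steps and $A\le L$. Each sample time now has an index in $\{0,\dots,A\}$, and the index is nondecreasing in time. By (9), different peaks of one curve have different indices.

*Step 3: a common supersequence.* A dyadic interval is a subinterval of $[0,A]$ of the form $[2^ab,2^a(b+1)]$, with integers $a,b\ge0$. Let $L(I)\ge1$ be the length of the path over such an interval $I$. There are at most $5H$ scales, so

$$\sum_IL(I)\le5HL. \tag{10}$$

Consider an occurrence of a letter in one of the curves. The interval between the indices of its first and last peaks is a union of at most $10H$ dyadic intervals. One of them, say $I$, contains the indices of $s+1$ consecutive peaks of this occurrence. Assign the letter to $I$.

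List the dyadic intervals in order of their midpoints, and write down the distinct letters assigned to each. Successive letters of a curve are assigned to intervals with strictly increasing midpoints, so the result is a common supersequence. If $r(I)$ is the number of distinct letters assigned to $I$, then

$$S(W)\le\sum_Ir(I). \tag{11}$$

*Step 4: recovering depths from the path.* Consider an occurrence in curve $i$ that is assigned to $I$. Let $a_0$ and $a_1$ be the indices of the first and last of its $s+1$ chosen peaks. Round the entries of $c_i$ to multiples of $2^{-5H}$ in $[-1,1]$, obtaining $\tilde c$, and put

$$v_a=\tilde c\,'(P_a-P_{a_0})/H,\qquad a_0\le a\le a_1 .$$

Restrict the registered curve to the times between these two peaks, and measure its height from the first. Its peaks are then at $0,D,\dots,sD$. Its valleys are at $jD-b^{(j)}$ for $0\le j<s$, where the $b^{(j)}$ are consecutive depths in the code of the letter. By (8) and (9), $v_a$ is within $1/8+1/H<1/4$ of this curve at every sample time with index $a$.

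Let $a(j)$ be the first index with $v_a\ge jD-1/4$. It is no later than the index of peak $j$. At a sample time with index $a(j)$ the curve is at least $jD-1/2$, and from then on it never falls below $jD-b^{(j)}$. It takes this value at valley $j$. Therefore

$$\Big|\min_{a(j)\le a\le a_1}v_a-\big(jD-b^{(j)}\big)\Big|\le\tfrac14 .$$

Thus a fixed rule recovers all $s$ depths from the sequence $v$.

*Step 5: counting.* For $1\le L_0<2^{5H}$, define a *description* of length $L_0$ to consist of a lattice path and $r_0=\lceil L_0/q\rceil$ records. The path lies in $\mathbb Z^{2q}$, starts at the origin, has nonzero steps, and has length $L_0$. Each record contains a letter, the location of $s$ consecutive positions in its code, two indices on the path, and a rounded vector $\tilde c$. The $r_0$ letters must be distinct. A description is *correct* if the rule of Step 4 returns the true depths for every record.

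A path can be written as $L_0$ unit moves, each with a flag saying whether it ends a step. There are thus at most $(8q)^{L_0}\le2^{2HL_0}$ paths. The number of possible records is at most

$$2^H\cdot2^{2H}\cdot2^{10H}\cdot(2^{6H})^{2q}\le2^{25qH}.$$

The set of descriptions does not depend on the code. A fixed description predicts $r_0s$ independent fair bits, so it is correct with probability at most $2^{-50qHr_0}$. The probability that any correct description exists is therefore at most

$$\sum_{L_0\ge1}2^{2HL_0-25qH\lceil L_0/q\rceil}\le\sum_{L_0\ge1}2^{-23HL_0}\le2^{-H}.$$

Suppose that none exists. Then, whatever fits and warps were chosen, $r(I)<L(I)/q$ for every $I$. Otherwise Step 4 would give a correct description, using the path over $I$ translated to the origin. Combining (8), (10) and (11), we find for large $H$ that

$$S(W)\le5HL/q\le80H^2TD\ell\le qTDH^5 .$$

This completes the proof. ∎

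## 9 Appendix C

**Proof of Proposition 4:** For a word $w$ and a string $X$, let $c(w,X)$ be the largest $r$ such that the $r$-fold repetition of $w$ is a subsequence of $X$. Say that a family of words has *cost at least* $\rho$ if, for every $X$, the average of $c(w,X)$ over the family is at most $|X|/\rho$. Every common supersequence then has length at least $\rho$.

*Costs multiply.* Let $W$ and $W'$ have costs at least $\rho$ and $\rho'$, and let $X$ be a string over the product alphabet. For $a\in\Sigma$, let $X_a$ be the string of second coordinates of those letters of $X$ whose first coordinate is $a$.

Fix $i'$. For each $a$, embed successive copies of $w'_{i'}$ in $X_a$ as early as possible, and mark the position of $X$ at which each copy ends. This gives $c(w'_{i'},X_a)$ marks. Any embedded copy of $w'_{i'}$ in $X_a$ has one of these marks between its first and last positions, inclusive. Indeed, the greedy copy following the last earlier mark, or the first greedy copy if there is no earlier mark, finishes no later than the given copy.

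Let $Y_{i'}$ be the string of first coordinates at all marked positions. If $r$ repetitions of the product word $(i,i')$ embed in $X$, then $r$ repetitions of $w_i$ embed in $Y_{i'}$. The average over $i$ of the number of repetitions is therefore at most

$$|Y_{i'}|/\rho=\sum_ac(w'_{i'},X_a)/\rho .$$

Averaging over $i'$ bounds this by $\sum_a|X_a|/(\rho\rho')=|X|/(\rho\rho')$. Thus $W\times W'$ has cost at least $\rho\rho'$.

*Dimensions and bounds add.* Given schedules for $W$ and $W'$, let coordinate $(i,i')$ follow $T'z_i$ outside the slots of $W$. Replace each slot $\omega=[s,s+1]$ by a complete run of $T'z_i(s)+z'_{i'}$. This ends at $T'z_i(s+1)$, as continuity requires.

Give the slot $\omega'$ within this run the letter $(a_\omega,a'_{\omega'})$ and the selector with entries $e_{\omega i}+e'_{\omega'i'}$. An entry vanishes exactly when both terms do, so this is a schedule for $W\times W'$ with bound $E+E'$. All its vectors have entries $f_i+f'_{i'}$, with $f$ and $f'$ in the spaces of the two given schedules. Its dimension is therefore at most the sum of theirs.

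It remains to construct $W$, with a suitable schedule in case a) and cost at least $gT$ in case b).

*The words.* Put $\delta=(\beta-\alpha)/5$. Each edge $\{u,v\}$ gives two *arcs*, the words $uv$ and $vu$. There are between $N$ and $6N$ arcs. Take $K$ disjoint copies $V_1,\dots,V_K$ of the vertex set, and let $\mathcal F$ consist of all words

$$u_1v_1\,u_2v_2\cdots u_Kv_K,$$

where $u_\kappa v_\kappa$ is an arc written in $V_\kappa$. These words have length $m=2K$.

The words of $W$ form $J$ copies of $\mathcal F$ over disjoint alphabets, numbered $\iota=0,\dots,J-1$. Put

$$L=K(N+\lfloor\alpha N\rfloor)+3K+1,\qquad T=(J+m)L,$$

and give the $j$th letter of each word in copy $\iota$ the level $(\iota+j)L$. The constant $K$ is chosen below. We then take the constant $J$ so large that, for large $N$,

$$T\le(1+\alpha+\delta)JKN. \tag{12}$$

*Case a).* Choose a vertex cover $Q$ of size exactly $\lfloor\alpha N\rfloor$. For each of $V_1,\dots,V_K$ in turn, make three *rounds* of consecutive slots. They carry the letters of $Q$, of its complement, and of $Q$ again.

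For an arc $uv$, assign $u$ to the first round if $u\in Q$, and to the second otherwise. Assign $v$ to the third round if $v\in Q$, and to the second otherwise. Since $Q$ is a cover, successive letters of every word are assigned to strictly later rounds.

Place a gap of unit length before each round and after the last. One copy of $\mathcal F$ then takes time $L$, and we run copy $\iota$ during $[\iota L,(\iota+1)L]$. Let $s_{ij}$ be the integer starting time of the slot assigned to letter $j$ of word $i$.

For a word $i$ in copy $\iota$, define an offset $f_i$ as follows.

- It is zero until time $\iota L$, and on the rounds before the first letter of the word.
- It equals $(\iota+j)L-s_{ij}$ on the round of letter $j$, and on the later rounds of this copy that precede the round of the next letter, if any.
- It equals $mL$ from time $(\iota+1)L$ onward.
- It is linear across the gaps.

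The value belonging to letter $j$ lies between $(j-1)L$ and $jL$, so $f_i$ is nondecreasing. Hence $z_i(s)=s+f_i(s)$ increases strictly from 0 to $T$, has slope one on every slot, and satisfies $z_i(s_{ij})=\lambda_{ij}$. The values of $z$ lie in the span of $\mathbf 1$ and at most $(3K+1)J$ further vectors.

Give the slot starting at time $s$ the selector with entries

$$\prod_{j=1}^m(s-s_{ij})^2 .$$

These are integers between 0 and $T^{2m}$, and they vanish exactly for the words assigned to that slot. They are polynomials of degree $2m$ in $s$, so the selectors span at most $2m+1$ dimensions. We have obtained a schedule with bound $T^{2m}$ and dimension at most $d_0=(3K+1)J+2m+2$.

*Case b).* We first show that a string $Y$ of at most $(1+\beta-\delta)N$ vertices fails to contain at least a fraction $\delta/18$ of the arcs.

Let $f$ be the number of edges for which at least one of the two arcs is not a subsequence of $Y$. Every absent vertex lies on such an edge, so at most $2f$ vertices are absent. Every other edge has an endpoint that occurs at least twice. The repeated vertices, together with one endpoint of each of the $f$ edges, therefore form a cover, and so at least $\beta N-f$ vertices are repeated. It follows that $|Y|\ge N-2f+\beta N-f$. Thus $f\ge\delta N/3$, which proves the claim.

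Now draw $w$ uniformly from $\mathcal F$, so that its $K$ arcs are independent, and let $X$ be any string. Put $B=(1+\beta-2\delta)KN$. In a window of at most $B$ consecutive positions of $X$, at least $\delta K/2$ of the sets $V_\kappa$ contribute at most $(1+\beta-\delta)N$ letters each. The first letter of $w$ equals a given letter with probability at most $6/N$. Hence the probability that a copy of $w$ starts at a given position and extends over at most $B$ positions is at most

$$\pi=\frac6N\Big(1-\frac\delta{18}\Big)^{\delta K/2-1}.$$

Among successive copies of $w$ in $X$, at most $|X|/B$ extend over more than $B$ positions. The average of $c(w,X)$ is therefore at most $|X|(1/B+\pi)$. Since $KN\pi\to0$ as $K\to\infty$, a sufficiently large constant $K$ gives $\mathcal F$ cost at least

$$(1+\beta-3\delta)KN=(1+\alpha+2\delta)KN .$$

The $J$ copies of $\mathcal F$ have disjoint alphabets, so $W$ has cost at least $J$ times this. By (12), its cost is at least $gT$, where

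$$g=\frac{1+\alpha+2\delta}{1+\alpha+\delta}>1 .$$

The two product rules now give a) and b) for every $t$. ∎
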